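# Cournot Duopoly with Convex Demand and Convex Costs Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cournot's model of 1838, two firms choose how much of one good to bring to one market, and total supply sets the price. The algorithmic theory of this game and of its network versions rests largely on concavity of the inverse demand function. With concave demand and convex costs, Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant solve a single market by nested binary search. Many standard demand curves, however, are convex. For convex demand a pure equilibrium may fail to exist, although a mixed one always does.

We show that finding a mixed equilibrium is hard already for two firms and one market, with convex decreasing inverse demand and convex increasing costs. For integral quantities and functions given by tables, finding an exact equilibrium is PPAD-complete. For divisible quantities and piecewise-linear functions, finding an $\varepsilon$-equilibrium is PPAD-hard when $\varepsilon$ is given in binary. In contrast, consider a divisible duopoly with linear costs and no binding capacity. For every continuous nonincreasing inverse demand, it has an equilibrium in which one firm plays a pure strategy and the other uses at most two quantities. For piecewise-linear demand, binary search finds an $\varepsilon$-equilibrium of this form in polynomial time.

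## 1 Introduction

This paper studies the computation of equilibria when firms compete in quantities. Each firm chooses an output, an inverse demand function turns total output into a price, and each firm earns its revenue minus its production cost.

Abolhassani et al. [1] gave algorithms for this game on networks of firms and markets. Their fastest algorithm concerns a single market with $n$ firms, integral quantities and convex costs. It runs in time $O(n\log^2 Q_{\max})$, where $Q_{\max}$ bounds total output. The statement in their introduction asks only that inverse demand be nonincreasing, while the theorem they prove also assumes concavity.

The difference matters. Concavity excludes exponential and constant-elasticity demand. It is also lost as soon as two groups of buyers, with linear demands and different highest valuations, share a market. We therefore ask whether a single Cournot market remains easy to solve without concavity. Unless PPAD has polynomial-time algorithms, it does not, even with two firms.

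### 1.1 Example

Firm 1 produces $x$ at no cost, and firm 2 produces $y$ at cost $2y$. Let $Q=x+y$.

**Scenario 1.** The price is $P(Q)=9-Q$. The first-order conditions give the pure equilibrium $(x,y)=(11/3,\,5/3)$.

**Scenario 2.** We add buyers with low valuations, so that the price becomes the convex function $P(Q)=\max\{9-Q,\ (17-Q)/4\}$. The best response of firm 1 is $(9-y)/2$ for $y\le1$ and $(17-y)/2$ for $y\ge1$. On the first branch, the marginal profit of firm 2 is $(5-3y)/2>0$. On the second it is $(1-3y)/8<0$. Hence no pure equilibrium exists.

There is a simple mixed equilibrium. Firm 2 produces $1$, and firm 1 produces $4$ with probability $1/5$ and $8$ with probability $4/5$. Both quantities earn firm 1 a profit of $16$. Firm 2 earns $y(4-2y)/5$ for $y\le7/3$ and makes a loss for larger $y$.

An equilibrium of this shape always exists when both costs are linear. Convex costs change the picture completely.

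### 1.2 Related Work

Pure equilibria of a single market exist under conditions that limit the convexity of demand (Novshek [14], Amir [2]). For general decreasing demand, they exist when the firms have identical convex costs (McManus [11], Roberts and Sonnenschein [16]). With identical linear costs and positive quantities, the game has an ordinal potential [13]. Mixed equilibria exist by Glicksberg's theorem [7].

For networks, Harks and Timmermans [10] compute equilibria with firm-specific affine demand and quadratic costs. Hajiaghayi and Mahdavi [8] treat concave polynomial demand. They give a polynomial-time algorithm when each cost is a convex polynomial of the firm's total output. They also prove PPAD-hardness, starting at degree four, when costs are convex quadratic functions of the vector of deliveries. Their hardness holds at constant accuracy, but uses unboundedly many firms and markets. Ours needs high accuracy, and uses two firms and one market.

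Hajiaghayi and Shin [9] prove PPAD-completeness for Bertrand networks. A recent preprint [17] studies discrete Tullock contests, which correspond to the demand $P(Q)=1/Q$. It solves integer ranges with convex costs in polynomial time and proves hardness for more general contests. We know of no earlier hardness result for a single Cournot market with a fixed number of firms and convex costs.

General bimatrix games are PPAD-complete [3, 4, 15]. Mehta [12] showed that they remain so when $A+B$ has constant rank. We use her theorem on two-dimensional fixed points. We also use her idea of evaluating a circuit through complementary slackness and closing the loop with a low-rank term. Our games are close to common-payoff games instead of zero-sum games, so they need a different mechanism to exclude unwanted equilibria. Ghosh and Hollender [6] study symmetric equilibria of games with exactly common payoffs.

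### 1.3 Results and techniques

The table places our results next to the single-market result of [1].

| Cost functions | Inverse demand | Firms | Complexity | Technique |
|---|---|---|---|---|
| Convex | Concave | $n$ | $O(n\log^2Q_{\max})$ for integral quantities [1] | Nested binary search |
| Convex | Convex | 2 | PPAD-complete for integral quantities; PPAD-hard for divisible quantities | Embedding of games with almost common payoffs |
| Linear, no binding capacity | Any continuous piecewise-linear | 2 | Polynomial for divisible quantities | Binary search |

Inverse demand is nonincreasing in every row. Section 2 specifies the input models.

#### Convex costs

The main result is proved in Sections 3 and 4.

**Theorem 1.** *Consider single-market Cournot duopolies whose inverse demand is positive, convex and strictly decreasing, and whose costs are convex, strictly increasing and zero at zero.*

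1. *With integral quantities and functions given by tables, computing an exact mixed Nash equilibrium is PPAD-complete.*
2. *With divisible quantities and piecewise-linear functions, computing a mixed $\varepsilon$-equilibrium is PPAD-hard, where $\varepsilon$ is given in binary.*

The first obstacle is that both firms face the same price. Their profits satisfy
$$y\,\pi_1(x,y)-x\,\pi_2(x,y)=x\,c_2(y)-y\,c_1(x),$$
and the right side has rank at most two. We therefore cannot write two arbitrary payoff matrices into the demand curve. We use the two available ranks to realize games whose payoff matrices agree outside one row and one column, and we show that such games can encode a fixed-point problem.

The second obstacle is that every quantity is available to each firm, while demand and costs must be convex. We let one firm move in large steps and the other in small steps. On these steps the price is almost a product $a_ib_j$, and the costs turn the game into a version of matching pennies. This forces both firms to randomize. A small perturbation of the prices then determines how they randomize. An upper envelope of lines extends the prices to a convex curve on which all other quantities are eliminated by iterated dominance.

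#### Linear costs

Section 5 shows that the divisible duopoly becomes easy when both costs are linear.

**Theorem 2.** *Consider a divisible duopoly with quantities in $[0,W]$, constant marginal costs $\mu_1\le\mu_2$, and a continuous nonincreasing inverse demand with $P(W)\le\mu_1$. It has an equilibrium in which firm 2 plays a pure strategy and firm 1 uses at most two quantities. If $P$ is piecewise linear, an $\varepsilon$-equilibrium of this form can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

Theorem 1 uses exponentially small $\varepsilon$ and says nothing about inverse-polynomial accuracy. We also leave open PPAD membership in the divisible model, and the case of three or more firms with linear costs.

## 2 Notations

A duopoly consists of a bound $W$, an inverse demand function $P$ on $[0,2W]$, and cost functions $c_1,c_2$ on $[0,W]$. The profits are
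$$\pi_1(x,y)=xP(x+y)-c_1(x),\qquad \pi_2(x,y)=yP(x+y)-c_2(y).$$

In the *integral* model, $x,y\in\{0,\dots,W\}$, and the input lists the values of the three functions at all integers in their domains. In the *divisible* model, $x,y\in[0,W]$, and continuous piecewise-linear functions are given by their breakpoints and values. All input numbers are rationals in binary.

An algorithm outputs a mixed strategy as a list of quantities and probabilities. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if neither player can raise its expected payoff by more than $\varepsilon$. In a bimatrix game $(A,B)$, the row player has payoffs $A$ and strategy $p$, and the column player has payoffs $B$ and strategy $q$. We write $[u]_+=\max\{u,0\}$.

We use two known facts. The first is standard (compare [3, 5]), and the appendix recalls its proof.

**Lemma 1.** *There is a polynomial $r$ such that, given a bimatrix game of bit size $S$ and a $2^{-r(S)}$-equilibrium, an exact equilibrium can be computed in polynomial time.*

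**Theorem 3 (Mehta [12, Theorem 14]).** *It is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum, and multiplication by a rational constant.*

## 3 Fixed points and games with almost common payoffs

In this section we construct the games that will be embedded in a duopoly. The rows are arranged in a ladder, where using one rung forces the use of the rung below. One exceptional row connects the top of the ladder to the bottom. As a result every rung is used in equilibrium, and the rungs can evaluate the gates of a circuit.

**Lemma 2.** *It is PPAD-hard to find an equilibrium of a bimatrix game $(A,B)$ with entries in $[-1,1]$ in which $A$ and $B$ agree outside the first row and the last column.*

*Proof.* Let $F$ be as in Theorem 3. Using $\max\{u,u'\}=u+[u'-u]_+$, we rewrite its circuit in polynomial time as a list of functions of $t\in\mathbb R$ and $s\ge0$:
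$$g_1=[1-s]_+,\qquad g_k=\Big[w_k+w'_kt+\sum_{l<k}w_{kl}\,g_l\Big]_+\quad(2\le k\le N).$$
We arrange that $(g_{N-1},g_N)=F(\bar t,\bar s)$, where $\bar t=[t]_+-[t-1]_+$ and $\bar s=1-g_1$ are the truncations of $t$ and $s$ to $[0,1]$.

**The row player's payoffs.** We first define an auxiliary game $(\bar A,\bar B)$. Put $H=N+2$. The columns are $0,\dots,H+1$ and a last column $*$. For a small $\delta>0$, define the following linear forms in $q$:
$$z_k=q_k+\tfrac14q_{k+1}\quad(0\le k\le H),\qquad \gamma_k=\delta^{-k}(z_0-z_k)\quad(1\le k\le N),$$
$$t=q_{H+1}-z_0,\qquad s=q_*.$$
The rows of $\bar A$ are specified by their payoffs against $q$.

| Row | Payoff |
|---|---|
| closing row (the first row) | $2z_H-z_{H-1}+\delta^N(t-\gamma_{N-1})$ |
| plain row $k$, for $0\le k\le H$ | $z_k$ |
| gate row $1$ | $z_1+\delta(z_0-s)$ |
| gate row $k$, for $2\le k\le N$ | $z_k+\delta^k\big(w_kz_0+w'_kt+\sum_{l<k}w_{kl}\gamma_l\big)$ |
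| readout row | $z_0+\delta^{N+1}(\gamma_N-s)$ |

*Rung $k$* consists of plain row $k$ and, if it exists, gate row $k$. The term involving $\delta$ is the *signal* of its row. Every coefficient of a signal is a polynomial in $\delta$ without constant term. We can therefore choose $\delta$, of polynomial bit size, so that all these coefficients have absolute value at most $16^{-H-1}\eta$, where $\eta=1/(100(H+3))$.

**The column player's payoffs.** For $j\ne*$ and every row $i$ other than the closing row, let
$$\bar B_{ij}=16^j\bar A_{ij}/\rho_i.$$
Here $\rho_i=4\cdot16^k$ if $i$ lies in rung $k$. For the readout row, $\rho_i$ is large enough that these entries have absolute value at most $\eta$. The closing row of $\bar B$ has a $1$ in column $0$ and zeros elsewhere. Column $*$ of $\bar B$ has a $1$ in the readout row and zeros elsewhere.

Obtain $A$ by multiplying each column $j\neq *$ of $\bar A$ by $16^j$. Obtain $B$ by multiplying each non-closing row $i$ of $\bar B$ by $\rho_i$. Then $A$ and $B$ agree outside the first row and the last column, and a common positive factor brings their entries into $[-1,1]$. Multiplying the probabilities in an equilibrium of $(A,B)$ by the same row and column factors, and renormalizing, gives an equilibrium $(p,q)$ of $(\bar A,\bar B)$. We show that $(p,q)$ yields a fixed point of $F$.

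**Used columns force used rows.** Let $u_k$ be the total weight of rung $k$. Let $u_{-1}$ and $u_*$ be the weights of the closing and readout rows, and let $u$ be the largest of these $H+3$ numbers. Put $u_{H+1}=0$.

Column $j\ne*$ pays $u_{j-1}+u_j/4$, up to an error of at most $u/100$, and column $*$ pays $u_*$. So the best column pays at least $0.99u$, while a column $j\ne*$ with $u_{j-1}=0$ pays at most $0.26u$. Therefore
$$q_j>0\ \Rightarrow\ u_{j-1}>0\quad(0\le j\le H+1),\qquad\qquad s>0\ \Rightarrow\ u_*>0.\tag{1}$$

**Used rows force used columns.** Some column other than $*$ is used. Otherwise the readout row would be used by (1), although it would pay less than plain row $0$. Hence the best row payoff is positive. Rescale $q$ so that this payoff equals $1$.

Now $z_k\le1$ for all $k$, so $q_k\le1$ for $k\le H$ and $q_{H+1}\le4$. Apart from its nonpositive term in $s$, each signal therefore has absolute value at most $0.01$. If rung $k<H$ is used, then $z_k\ge0.99$, so $q_k>0$. Together with (1), this gives
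$$q_j>0\text{ for some }j\le H\quad\Rightarrow\quad u_{j-1},\dots,u_0,u_{-1}>0.\tag{2}$$

**The gates are evaluated correctly.** Suppose that the closing row is unused. By (2), $q_0=\dots=q_H=0$, so $q_{H+1}>0$. Then $z_H=1$ by (1), and $z_{H-1}=0$. The closing row would pay at least $1.99$, a contradiction. Thus it is used, and
$$2z_H-z_{H-1}+\delta^N(t-\gamma_{N-1})=1.\tag{3}$$

In particular $z_H>0$, so $q_H>0$ or $q_{H+1}>0$. Rungs $H-1$ and $H$ contain only plain rows, so (1) gives
$$q_H>0\ \Rightarrow\ z_{H-1}=1,\qquad\qquad q_{H+1}>0\ \Rightarrow\ z_H=1.\tag{4}$$
In either case $z_{H-1}\ge0.99$, using (3) in the second. Hence $q_{H-1}>0$, and by (2) all rungs $0,\dots,N$ are used.

It follows that $z_0=1$, and that the better row of each rung $k=1,\dots,N$ pays exactly $1$. In other words, $1-z_k=\delta^k\gamma_k$ is the positive part of the signal of gate row $k$. By induction, $\gamma_k=g_k(t,s)$ for all $k$. In particular $\gamma_{N-1},\gamma_N\in[0,1]$.

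**The inputs equal the outputs.** If $q_{H+1}=0$, then $z_{H-1}=1$ and $t=-1$, so the left side of (3) is below $1$. If $q_H=0$, then $z_H=1$ and $t=3$, so it is above $1$. Thus both weights are positive, and (3) and (4) give $t=\gamma_{N-1}$.

The readout row pays at most $1$, so $s\ge\gamma_N\ge0$. If $s>0$, this row is used and $s=\gamma_N$. If $s=0$, equality is immediate. Hence $(t,s)=F(\bar t,\bar s)\in[0,1]^2$, and $(t,s)$ is a fixed point. ∎

## 4 Hardness of Cournot duopoly with convex cost and inverse demand functions

In Subsection 4.1 we embed a game from Lemma 2 in a Cournot game with finitely many designated quantities. In Subsection 4.2 we extend its prices and costs to convex functions. In Subsection 4.3 we show that the remaining quantities do not matter, and we prove Theorem 1.

**Assumptions.** Throughout this section, $(A,B)$ is an $n\times m$ game as in Lemma 2, with $n,m\ge2$. We write
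$$B_{ij}=A_{ij}+\tau_j\mathbf 1[i=1]+\sigma_i\mathbf 1[j=m],\qquad |\tau_j|,|\sigma_i|\le2.$$
We also fix a rational accuracy $\zeta\in(0,1)$. Every number defined below can be computed in time polynomial in the bit sizes of $(A,B)$ and $\zeta$.

### 4.1 A finite Cournot game

Let
$$Y=m+1,\qquad L=20Y^2,\qquad K=\lceil10n^2L/\zeta\rceil.$$
Let $D$ be the least positive integer with $Y(m/Y)^D\le\zeta$, so that $D=O(Y\log(Y/\zeta))$. Put
$$\kappa=\frac{\zeta}{2DY^{D+1}},\qquad b(y)=1+\frac1y+\kappa y^D,\qquad R(y)=y\,b(y).$$
On $[1,Y]$ the function $b$ is convex, and
$$1<b\le2+\kappa,\qquad -1\le b'\le-\frac1{2Y^2},\qquad R''\ge2\kappa.\tag{5}$$

The *designated quantities* of the two firms are the integers
$$X_i=(n+1-i)L\quad(0\le i\le n),\qquad\qquad y_j=j+1\quad(0\le j\le m).$$
Note that $X_i$ decreases with $i$. The price at $X_i+y_j$ will be close to $a_ib_j$, where $a_i=K^i$ and $b_j=b(y_j)$. Define
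$$\alpha_i=X_ia_i-X_0,\qquad k_i=a_i-1,\qquad \ell_j=b_0-b_j,\qquad \beta_j=R(y_j)-R(1).$$
These numbers vanish at index $0$ and are positive otherwise. Both $k_i$ and $\ell_j$ increase with the index. For $i,j\ge1$, define the positive numbers
$$e_i=\frac{X_0/X_i-1}{k_i},\qquad\qquad h_j=1-\frac j{\beta_j}.$$

The perturbation of the prices is given by $\varphi_{00}=0$ and, for $i,j\ge1$,
$$\varphi_{0j}=\frac{\beta_j\tau_j}{y_je_1},\qquad \varphi_{i0}=-\frac{k_i\sigma_i}{h_m},\qquad \varphi_{ij}=\varphi_{i0}+\frac{X_0\varphi_{0j}+\alpha_i\ell_jA_{ij}}{X_i}.\tag{6}$$
It is chosen so that firm 1 faces the matrix $A$. Firm 2 will then face
$$\hat B_{ij}=\frac{y_j(\varphi_{ij}-\varphi_{0j})-\varphi_{i0}}{k_i\beta_j}\qquad(i,j\ge1).\tag{7}$$

**Lemma 3.** *Every equilibrium of $(A,\hat B)$ is a $14\zeta$-equilibrium of $(A,B)$.*

*Proof.* By (6), the numerator in (7) equals
$$\frac{\alpha_i}{X_i}\,y_j\ell_jA_{ij}+y_j\Big(\frac{X_0}{X_i}-1\Big)\varphi_{0j}+j\varphi_{i0}.$$
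Since $\alpha_i/X_i=k_i(1-e_i)$ and $y_j\ell_j=jb_0-\beta_j$, we obtain
$$\hat B_{ij}+\frac{\sigma_i}{h_m}=(1-e_i)\big(b_0(1-h_j)-1\big)A_{ij}+\frac{e_i}{e_1}\tau_j+\frac{h_j}{h_m}\sigma_i.\tag{8}$$

We have $e_1=1/(n(K-1))\le\zeta$. For $i\ge2$ we have $e_i\le n/(K^2-1)\le\zeta e_1$.

Also $\beta_j=j+\kappa(y_j^{D+1}-1)\in[1,Y]$, so
$$h_j=\kappa(y_j^{D+1}-1)/\beta_j\le\zeta/2.$$
For $j<m$, the same formula gives $h_j/h_m\le Y(m/Y)^{D+1}\le\zeta$.

As $b_0=2+\kappa$, the coefficient of $A_{ij}$ in (8) is within $3\zeta$ of $1$. The right side of (8) is therefore within $7\zeta$ of $B_{ij}$. The term $\sigma_i/h_m$ on the left depends only on the row, so it does not affect the column player's incentives. ∎

Choose a rational $\omega\in(0,1/4]$ such that
$$|\omega\hat B_{ij}|\le\frac14\qquad\text{and}\qquad|\omega\varphi_{ij}|\le\frac{\kappa}{4Y}\tag{9}$$
for all indices. The prices and costs at the designated quantities are
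$$M_{ij}=a_ib_j+\omega\varphi_{ij},\qquad \bar c_i=X_iM_{i0}-\frac{\ell_1}2\alpha_i,\qquad \bar d_j=y_jM_{0j}+\frac{k_1}2\beta_j.$$
They define a finite Cournot game, with rows $0,\dots,n$, columns $0,\dots,m$, and profits
$$U_{ij}=X_iM_{ij}-\bar c_i,\qquad V_{ij}=y_jM_{ij}-\bar d_j.$$

**Lemma 4.** *Let $(p,q)$ be an equilibrium of $(U,V)$. The vectors $\tilde p=(k_ip_i)_{i\ge1}$ and $\tilde q=(\ell_jq_j)_{j\ge1}$ are nonzero, and their normalizations form an equilibrium of $(A,\hat B)$.*

*Proof.* Substituting (6) and (7) gives
$$U_{ij}-U_{0j}=\alpha_i\Big(\frac{\ell_1}2-(1-\omega A_{ij})\ell_j\Big)\qquad(i\ge1),$$
$$V_{ij}-V_{i0}=\beta_j\Big((1+\omega\hat B_{ij})k_i-\frac{k_1}2\Big)\qquad(j\ge1),$$
where terms containing $\ell_0$ or $k_0$ are zero.

The first difference is positive for $j=0$ and negative for $j\ge1$. The second is negative for $i=0$ and positive for $i\ge1$. In equilibrium, therefore,
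$$q_0=1\ \Rightarrow\ p_0=0\ \Rightarrow\ q_0=0\ \Rightarrow\ p_0=1\ \Rightarrow\ q_0=1.$$
Each of these four statements leads to a contradiction, so $0<p_0,q_0<1$.

Thus $\tilde p$ and $\tilde q$ are nonzero, and row $0$ and column $0$ are best responses. Averaging the two differences gives
$$\omega(A\tilde q)_i\le\sum_{l}\tilde q_l-\frac{\ell_1}2,\qquad\qquad \omega(\hat B^{\mathsf T}\tilde p)_j\le\frac{k_1}2-\sum_l\tilde p_l.$$
Equality holds when $p_i>0$ and when $q_j>0$, respectively. The right sides do not depend on $i$ or $j$, so these are the equilibrium conditions of $(A,\hat B)$. ∎

### 4.2 Inverse demand and cost functions

We draw a line through each designated price and take the upper envelope:
$$\Lambda_{ij}(Q)=M_{ij}+a_ib'(y_j)\,(Q-X_i-y_j),\qquad\qquad \tilde P(Q)=\max_{i,j}\Lambda_{ij}(Q).$$
The function $\tilde P$ is convex, piecewise linear and strictly decreasing. Its slopes lie in $[-a_n,0)$.

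On an interval between two consecutive designated quantities, the *chord* of a function is the affine function that agrees with it at both ends. We write $\operatorname{dist}(\cdot)$ for the distance from a firm's quantity to its nearest designated quantity. The next two lemmas are proved in the appendix.

**Lemma 5.** *The function $\tilde P$ has the following properties.*

1. *$\tilde P(X_i+y_j)=M_{ij}$ for all $i,j$.*
2. *For every $i$, the revenue $y\tilde P(X_i+y)$ lies at least $\frac\kappa2\operatorname{dist}(y)$ below its chord at each $y\in[1,Y]$.*
3. *For every real $y\in[1,Y]$, the revenue $x\tilde P(x+y)$ lies at least $\operatorname{dist}(x)$ below its chord at each $x\in[X_n,X_0]$.*

Let $\tilde c_1$ interpolate the points $(X_i,\bar c_i)$ linearly on $[X_n,X_0]$. Let $\tilde c_2$ interpolate the points $(y_j,\bar d_j)$ linearly on $[1,Y]$. We call these two intervals the firms' *ranges*.

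**Lemma 6.** *The functions $\tilde c_1$ and $\tilde c_2$ are convex.*

Put $W=X_0+1=O(nm^2)$. Choose an integer $C$ that exceeds the absolute value of every slope of $\tilde c_1$ and $\tilde c_2$, and satisfies
$$C\ge1+Wa_n+\max_{[0,2W]}|\tilde P|.$$
Extend both costs to $[0,W]$, with slope $-C$ to the left of the range and slope $C$ to the right. The duopoly is
$$P=\tilde P+2C,\qquad\qquad c_r(x)=\tilde c_r(x)-\tilde c_r(0)+2Cx\quad(r=1,2).\tag{10}$$

These functions satisfy all the hypotheses of Theorem 1. The terms in $2C$ cancel in the profits. Up to additive constants,
$$\pi_1=x\tilde P(x+y)-\tilde c_1(x),\qquad \pi_2=y\tilde P(x+y)-\tilde c_2(y).$$
By Lemma 5(1), the restriction to designated quantities is $(U,V)$, up to the same constants. The bound $W$ never binds, since the marginal cost $3C$ beyond each range exceeds every price.

### 4.3 Proof of hardness

**Lemma 7.** *In either model, an $\varepsilon$-equilibrium of the duopoly (10) can be turned in polynomial time into a $(1+8C/\kappa)^3\varepsilon$-equilibrium of $(U,V)$.*

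*Proof.* Both profits are $2C$-Lipschitz in each quantity. Hence moving one firm's random quantity by an expected distance $\Delta$ increases the equilibrium error by at most $4C\Delta$. By the choice of $C$, a firm outside its range gains at rate at least $1$ by moving toward it, whatever its rival does. We round in three steps.

First, project the quantity of firm 2 onto $[1,Y]$. As a deviation, this gains at least the expected distance moved, so that distance is at most $\varepsilon$. The new error is at most $\varepsilon_1=(1+4C)\varepsilon$.

Second, consider the following deviation of firm 1. A quantity outside its range is replaced by the nearest endpoint. A quantity inside is replaced by the lottery on the two neighboring designated quantities that has the same mean. The cost is affine between these quantities, so by Lemma 5(3) the deviation gains at least $\mathbb E\operatorname{dist}(x)$. Thus $\mathbb E\operatorname{dist}(x)\le\varepsilon_1$. Moving $x$ to its nearest designated quantity leaves an error of at most $\varepsilon_2=(1+4C)\varepsilon_1$.

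Third, apply the same argument to firm 2, using Lemma 5(2). It gives $\mathbb E\operatorname{dist}(y)\le2\varepsilon_2/\kappa$. After rounding $y$, the error is at most $(1+8C/\kappa)\varepsilon_2$.

All these deviations take integers to integers, so the argument applies in both models. ∎

*Proof of Theorem 1.* Take a game $(A,B)$ from Lemma 2. Choose $\zeta$ so that Lemma 1 applies to its $14\zeta$-equilibria, and construct the duopoly (10). Then choose $\varepsilon$ so that Lemma 1 applies to $(1+8C/\kappa)^3\varepsilon$-equilibria of $(U,V)$. Both accuracies have polynomial bit size. The piecewise-linear descriptions have polynomial size, and so do the tables, because $W=O(nm^2)$.

Given an $\varepsilon$-equilibrium of the duopoly, Lemmas 7 and 1 produce an exact equilibrium of $(U,V)$. Lemmas 4 and 3 turn it into a $14\zeta$-equilibrium of $(A,B)$. Lemma 1 then produces an exact equilibrium of $(A,B)$. This proves hardness in both models.

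An integral duopoly is a bimatrix game of size polynomial in its tables, so that problem also lies in PPAD [15]. ∎

## 5 Algorithm for Cournot duopoly with linear costs

We now assume the hypotheses of Theorem 2. Put $f=P-\mu_1$ and $\mu=\mu_2-\mu_1\ge0$. The profits are $xf(x+y)$ and $y(f(x+y)-\mu)$. If $f(0)\le0$, then $(0,0)$ is an equilibrium, so we assume $f(0)>0$.

Let $x(y)$ be the smallest best response of firm 1 to $y$. Let $v(y)$ be its profit, and let $Q(y)=x(y)+y$. The monopoly quantity $x_0=x(0)$ is positive. Define
$$E(x,y)=\frac{v(y)\,(x-y)}{x^2}-\mu.$$
Call $y$ *low* if $v(y)>0$ and $E(x(y),y)\ge0$. Every low $y$ satisfies $x(y)\ge y$. The quantity $W$ is not low, since $v(W)=0$.

### 5.1 Polynomial time algorithm

Optimality of firm 1 places $f$ below an equal-revenue curve. The number $E(x,y)$ is the marginal profit of firm 2 along that curve. The algorithm looks for a point where it changes sign.

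**Algorithm 1.**

1. If $0$ is not low, return $(x_0,0)$.
2. Bisect $[0,W]$, keeping the left endpoint low and the right endpoint not low. Stop at an interval $[y,y+\delta]$ with
$$\delta\le\min\Big\{\frac{x_0}4,\ \frac{\varepsilon x_0}{13Wf(0)}\Big\}.$$
3. Put $x_1=x(y)$ and $x_2=x(y+\delta)+\delta$. If $E(x_2,y)\ge0$, put $\theta=0$. Otherwise choose $\theta\in[0,1]$ with $\theta E(x_1,y)+(1-\theta)E(x_2,y)=0$.
4. Firm 2 produces $y$. Firm 1 produces $x_1$ with probability $\theta$ and $x_2$ otherwise.

### 5.2 Proof of correctness

The first lemma is the familiar monotonicity of total output [11, 16].

**Lemma 8.** *If $y<y'$ and $v(y')>0$, then $Q(y)\le Q(y')$.*

*Proof.* Write $Q=Q(y)$ and $Q'=Q(y')$, and suppose that $Q'<Q$. Since $v(y)\ge v(y')>0$, we have $y'<Q'<Q<W$. Both totals are therefore feasible against both quantities, and
$$(Q-y)f(Q)\ge(Q'-y)f(Q'),\qquad (Q'-y')f(Q')\ge(Q-y')f(Q).$$
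Adding gives $f(Q)\ge f(Q')>0$, which contradicts the second inequality. ∎

**Lemma 9.** *If $v(y)>0$, $x>0$ and $x\ge y$, then for all $y'\in[0,W]$,*
$$y'\big(f(x+y')-\mu\big)\le y\Big(\frac{v(y)}x-\mu\Big)+E(x,y)\,(y'-y).$$

*Proof.* For $y'>0$ we have $f(x+y')\le v(y)/(x-y+y')$. Indeed, either firm 1 can produce $x-y+y'$ against $y$, or this quantity exceeds $W$ and $f(x+y')\le0$. The left side is therefore at most
$$\frac{v(y)\,y'}{x-y+y'}-\mu y'.$$
This function of $y'$ is concave because $x\ge y$. The right side of the claim is its tangent at $y$. The case $y'=0$ follows by continuity. ∎

*Proof of Theorem 2.* If the algorithm stops in step 1, then $f(x_0)<\mu$, and $(x_0,0)$ is an equilibrium.

Otherwise write $v=v(y)$ and $Q^+=Q(y+\delta)=x_2+y$. We have $x_1\ge y$, and $x_1+y\ge x_0$ by Lemma 8. Hence $x_1\ge x_0/2>\delta$. Producing $x_1-\delta$ against $y+\delta$ shows that $v(y+\delta)$ is positive and at least $v-\delta f(0)$. Lemma 8 now gives $x_2\ge x_1\ge y$. Moreover,
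$$x_2f(Q^+)\ge v(y+\delta)\ge v-\delta f(0).\tag{11}$$
Thus firm 1 can gain at most $\delta f(0)\le\varepsilon$.

Since $y+\delta$ is not low,
$$f(Q^+)\Big(1-\frac{y+\delta}{x_2-\delta}\Big)<\mu.$$
Combining this with (11) gives
$$E(x_2,y)\le\frac{\delta f(0)}{x_2}+f(Q^+)\Big(\frac{y+\delta}{x_2-\delta}-\frac y{x_2}\Big)\le\frac{3\delta f(0)}{x_2-\delta}\le\frac{12\delta f(0)}{x_0}.$$
As $E(x_1,y)\ge0$, step 3 is well defined. The resulting average of $E$ lies between $0$ and $12\delta f(0)/x_0$.

Average Lemma 9 over $x_1$ and $x_2$. The term $y(v/x-\mu)$ equals the profit of firm 2 when $x=x_1$. When $x=x_2$, it exceeds that profit by at most $\delta f(0)$, by (11) and $y\le x_2$. Firm 2 can therefore gain at most
$$\delta f(0)+\frac{12\delta f(0)W}{x_0}\le\varepsilon.$$

For piecewise-linear $P$, a best response maximizes a quadratic on each piece and is computed exactly in polynomial time. In particular, $x_0$ has polynomial bit size. The algorithm computes $O(\log(W/\delta))$ best responses, which gives the stated running time.

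For arbitrary continuous $P$, let $\varepsilon\to0$ and take a convergent subsequence of $(x_1,x_2,\theta,y)$. By continuity of the profits, its limit is an exact equilibrium of the required form. ∎

## Appendix: Missing proofs

### A.1 Missing proofs of Section 2

*Proof of Lemma 1.* In an $\varepsilon$-equilibrium, let $I$ and $J$ be the sets of rows and columns played with probability above $\sqrt\varepsilon$. Each of them is within $\sqrt\varepsilon$ of a best response.

Consider the linear system stating that $p$ and $q$ are distributions supported in $I$ and $J$, and that all strategies in $I$ and $J$ are best responses. The given profile violates each constraint by at most $\sqrt\varepsilon$. The least possible maximum violation is the value of a linear program of size polynomial in $S$. It is therefore either zero or at least $2^{-\operatorname{poly}(S)}$. For a suitable polynomial $r$ it must be zero, and linear programming finds a solution. Every solution is an exact equilibrium. ∎

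### A.2 Missing proofs of Section 4

*Proof of Lemma 5.* Call $X_i+[1,Y]$ *window $i$*. By convexity of $b$, (5) and (9), every line $\Lambda_{ij}$ is at most $3a_i$ on this window. The line $\Lambda_{im}$ is at least $M_{im}\ge a_i/2$ there. The lines with a different first index satisfy, on window $i$,
$$\Lambda_{i'j}\le a_{i'}\Big(3-\frac{L-m}{2Y^2}\Big)<0\qquad(i'>i),$$
$$\Lambda_{i'j}\le a_{i'}(3+nL+m)<\frac{a_i}2\qquad(i'<i).$$
Consequently,
$$\tilde P=\max_j\Lambda_{ij}\quad\text{and}\quad \frac{a_i}2\le\tilde P\le3a_i\qquad\text{on window }i.\tag{12}$$

*Parts 1 and 2.* Define the affine function
$$T_{ij}(y)=a_i\big(R(y_j)+R'(y_j)(y-y_j)\big)+y\,\omega\varphi_{ij}.$$
Expanding gives
$$y\Lambda_{ij}(X_i+y)=T_{ij}(y)+a_ib'(y_j)(y-y_j)^2\le T_{ij}(y).$$
We have $T_{ij}(y_j)=y_jM_{ij}$. For $l\ne j$, the bound $R''\ge2\kappa$ and (9) give
$$T_{ij}(y_l)\le a_iR(y_l)-\kappa+y_l\,\omega\varphi_{ij}\le y_lM_{il}-\frac\kappa2.$$
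Together with (12), this proves part 1.

On an interval $[y_l,y_{l+1}]$, each $T_{ij}$ is at most the revenue at both endpoints. It is smaller by at least $\kappa/2$ at one or both of them. It therefore lies at least $\frac\kappa2\operatorname{dist}(y)$ below the chord. Taking the maximum over $j$ proves part 2.

*Part 3.* Fix $y\in[1,Y]$ and $i\ge1$. Write $x=X_i+\theta L$ with $\theta\in[0,1]$, and put
$$G(\theta)=\tilde P(x+y)-\tilde P(X_{i-1}+y)\ge0.$$
By (12) and $K\ge8L+6$,
$$4La_{i-1}\le G(0)\le3a_i.$$

A line with first index at least $i$ falls by at least $10a_i\theta\ge3\theta G(0)$ between $X_i+y$ and $x+y$. A line with smaller first index falls by at most $a_{i-1}L(1-\theta)\le(1-\theta)G(0)/4$ between $x+y$ and $X_{i-1}+y$. Every line lies below $\tilde P$, so
$$G(\theta)\le G(0)\max\Big\{1-3\theta,\ \frac{1-\theta}4\Big\}.$$
Since $X_i\ge L$, we have $x\le(1+\theta)X_i$. Therefore
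$$xG(\theta)\le X_iG(0)\max\Big\{1-2\theta,\ \frac{1-\theta}2\Big\}\le(1-\theta)X_iG(0)-\frac{X_iG(0)}2\min\{\theta,1-\theta\}.$$

The first term on the right is the chord of $xG(\theta)$. The subtracted term is at least $L\min\{\theta,1-\theta\}=\operatorname{dist}(x)$. The revenue $x\tilde P(x+y)$ differs from $xG(\theta)$ by a linear function of $x$, which proves part 3. ∎

*Proof of Lemma 6.* Each firm's designated quantities are equally spaced, so it suffices to check second differences.

Up to a constant,
$$\bar c_i=(b_0-\ell_1/2)X_ia_i+\omega X_i\varphi_{i0},$$
and $b_0-\ell_1/2>1$. For $1\le i<n$ we have $X_{i+1}\ge X_i/2$. The second difference of $X_ia_i$ is therefore at least $(K/2-2)X_ia_i>X_0$. By (9), the perturbation changes a second difference by at most $X_0$.

Up to a constant,
$$\bar d_j=(1+k_1/2)R(y_j)+\omega y_j\varphi_{0j}.$$
By (5), the first term has second differences at least $2\kappa$. By (9), the perturbation changes them by at most $\kappa$. ∎
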